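# A short proof of the characterisation of rescale-optimal vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight vector learned by a maximum margin method depends on the units in which the features are measured. Montazery and Wilson determined which vectors can arise. They showed that a point of a polyhedron has minimum norm under some rescaling of the coordinates exactly when it is zm-pointwise undominated, and exactly when it agrees on signs with a non-negative combination of its active constraint vectors. We prove both equivalences together, for arbitrary polyhedra, by asking whether the point lies in one explicit cone. If it does, its coefficients give the rescaling. If it does not, Farkas' lemma gives a dominating point. The proof is self-contained, and its only other ingredient is the expansion of a square. The characterisations of the three scaling-invariant preference relations follow in a few lines each.

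**Keywords:** Preference learning; Rescaling; Farkas' lemma

## 1. Introduction

A common way to learn from pairwise comparisons is to fit a linear utility function with maximum margin. This amounts to finding the shortest vector in a polyhedron determined by the comparisons. The answer can change when the features, or the comparisons themselves, are rescaled, so a cautious learner might infer only those preferences that survive every rescaling. To compute these, one needs to know which points of the polyhedron are shortest under some rescaling of the coordinates. Such points are called *rescale-optimal*.

The notion comes from Wilson and Montazery [2], and is developed by Montazery and Wilson in [1]. The central result of [1] describes the rescale-optimal points of a polyhedron in two ways: by a dominance condition (Theorem 18), and by a sign condition on the active constraints (Theorem 21 and Corollary 22). The proof of Theorem 18 passes from inequalities to generators using the Minkowski–Weyl theorem, sorts the generators into two classes, builds an auxiliary cone and polytope, shows that these are disjoint, and separates them strictly. Theorem 21 has a separate duality argument. We know of no simpler published proof.

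The closest earlier work outside preference learning concerns multi-objective linear programming, where every efficient point minimises a strictly positive weighted sum of the objectives; see Arrow, Barankin and Blackwell [3], Evans and Steuer [4], Isermann [5], and [6, Theorem 6.11]. We borrow from that literature the idea of obtaining positive weights from a theorem of the alternative, but assume none of its results. The inductive proof of Farkas' lemma that we include is also classical; see Gale [7] and Bartl [8], and see Kager [9] for a short geometric alternative.

*Summary of contributions.* We show that both descriptions of a rescale-optimal point $u$ come from one question: is $u$ in the cone generated by its active constraint vectors and the vectors $-u(j)e_j$? This choice of cone treats positive, negative and zero coordinates alike, and produces the rescaling by a formula. The polyhedron may be unbounded, contain lines, or have empty interior, and $u$ may be any of its points. No result of [1] is assumed.

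Section 2 gives the definitions and two elementary lemmas. Section 3 proves the main theorem, and Section 4 applies it to the preference relations. Section 5 compares the argument with the other available routes. The appendix proves the two lemmas.

## 2. Preliminaries

We keep the notation of [1]. Thus $\mathbb{R}^n_+$ is the set of vectors whose components are all strictly positive, $\odot$ is componentwise multiplication, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th unit vector. We abbreviate $\tau\odot\tau$ to $\tau^2$. For a finite set $A\subseteq\mathbb{R}^n$, the cone $co(A)$ consists of the non-negative linear combinations of elements of $A$, with $co(\emptyset)=\{\vec 0\}$.

### 2.1. Rescale-optimality, dominance and signs

**Definition 1** *(Rescale-optimal).* A point $u\in G\subseteq\mathbb{R}^n$ is *rescale-optimal in $G$* if, for some $\tau\in\mathbb{R}^n_+$, it minimises $\|\tau\odot w\|$ over $w\in G$.

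**Definition 2** *(zm-pointwise dominance).* A vector $v$ *zm-pointwise dominates* $u$ if $v(j)$ lies in the closed interval between $0$ and $u(j)$ whenever $u(j)\neq0$, and $v(j)\ne u(j)$ for at least one such $j$. A point $u\in G$ is *zm-pointwise undominated in $G$* if no $v\in G$ dominates it in this sense.

Here "zm" stands for *zeros-modified*: nothing is required of $v(j)$ when $u(j)=0$.

**Definition 3** *(Agreeing on signs).* Vectors $\mu$ and $u$ *agree on signs* if, for each $j$, the numbers $\mu(j)$ and $u(j)$ are both positive, both negative, or both zero. Equivalently, $\mu=\tau^2\odot u$ for some $\tau\in\mathbb{R}^n_+$.

### 2.2. Two elementary lemmas

Both lemmas are standard, and each is proved from first principles in the appendix. The first comes from expanding a square.

**Lemma 1.** *Let $G\subseteq\mathbb{R}^n$ be convex, $u\in G$ and $\tau\in\mathbb{R}^n_+$. Then $u$ minimises $\|\tau\odot w\|$ over $w\in G$ if and only if $(\tau^2\odot u)\cdot(w-u)\ge0$ for all $w\in G$. In that case $u$ is the only minimiser.*

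The second is Farkas' lemma.

**Lemma 2.** *Let $b,g_1,\dots,g_k\in\mathbb{R}^n$, with $b\notin co(\{g_1,\dots,g_k\})$. Then some $d\in\mathbb{R}^n$ satisfies $b\cdot d<0$ and $g_i\cdot d\ge0$ for all $i$.*

## 3. Characterising rescale-optimality

### 3.1. Polyhedra

In the following theorem, (i) ⇔ (ii) is Theorem 18 of [1]. The equivalence (i) ⇔ (iii) is Corollary 22 of [1], whose $\tau$ is our $\tau^2$. The equivalence (i) ⇔ (iv) is Theorem 21 of [1]; the normalisation $\mu\cdot u=1$ stated there for $u\ne\vec0$ is obtained by dividing $\mu$ by the positive number $\mu\cdot u$.

**Theorem 3.** *Let $G=\{w\in\mathbb{R}^n:\lambda_i\cdot w\ge a_i\text{ for all }i\in I\}$, where $I$ is finite, $\lambda_i\in\mathbb{R}^n$ and $a_i\in\mathbb{R}$. Let $u\in G$, and let $J_u=\{i\in I:\lambda_i\cdot u=a_i\}$ index the constraints active at $u$. The following are equivalent.*

(i) *$u$ is rescale-optimal in $G$.*

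(ii) *$u$ is zm-pointwise undominated in $G$.*

(iii) *$\tau^2\odot u\in co(\{\lambda_i:i\in J_u\})$ for some $\tau$ with every $\tau(j)\ge1$.*

(iv) *Some $\mu\in co(\{\lambda_i:i\in J_u\})$ agrees on signs with $u$.*

**Proof.** (i) ⇒ (ii): If $v\in G$ zm-pointwise dominates $u$, then $u(j)(v(j)-u(j))\le0$ for all $j$, with strict inequality for some $j$. Hence $(\tau^2\odot u)\cdot(v-u)<0$ for every $\tau\in\mathbb{R}^n_+$, and (i) fails by Lemma 1.

(ii) ⇒ (iii): Consider the cone

$$K=co\big(\{\lambda_i:i\in J_u\}\cup\{-u(j)e_j:1\le j\le n\}\big).$$

If $u\notin K$, then Lemma 2 gives $d$ with

$$\lambda_i\cdot d\ge0\ \ (i\in J_u),\qquad u(j)d(j)\le0\ \ (1\le j\le n),\qquad u\cdot d<0.$$

Move from $u$ to $u+\varepsilon d$, with $\varepsilon>0$ small. The first condition keeps us in $G$, since the finitely many other constraints are strict at $u$. By the second, each non-zero coordinate of $u$ stays fixed or moves towards zero without reaching it. By the third, at least one of them moves. This contradicts (ii).

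So $u\in K$, say $u=\sum_{i\in J_u}r_i\lambda_i-\sum_j s_ju(j)e_j$ with all $r_i,s_j\ge0$. Setting $\tau(j)=\sqrt{1+s_j}$ gives $\tau^2\odot u=\sum_{i\in J_u}r_i\lambda_i$.

(iii) ⇒ (iv): Take $\mu=\tau^2\odot u$.

(iv) ⇒ (i): Write $\mu=\tau^2\odot u$ with $\tau\in\mathbb{R}^n_+$. For $w\in G$ we have $\lambda_i\cdot(w-u)\ge0$ for all $i\in J_u$, and therefore $\mu\cdot(w-u)\ge0$. Lemma 1 gives (i). □

**Example 1.** In the running example of [1], the vectors $\lambda_i$ are $(2,1)$, $(1,2)$ and $(1,1)$, and every $a_i$ is $1$. At $u=(4/13,9/13)$ only $(1,1)$ is active, and $u=\frac9{13}(1,1)-\frac54u(1)e_1\in K$. The proof returns $\tau=(3/2,1)$. At $u=(1,0)$, the cone $K$ is generated by $(1,2)$, $(1,1)$ and $(-1,0)$, and does not contain $u$. Here $d=(-1,1)$ leads to the dominating points $(1-\varepsilon,\varepsilon)$.

### 3.2. General convex sets

The two theorems of [1] about general convex sets need only Lemma 1. By that lemma and Definition 3, a point $u$ of a convex set $G$ is rescale-optimal exactly when some $\mu$ agreeing on signs with $u$ satisfies $\mu\cdot w\ge\mu\cdot u$ throughout $G$. If $u\neq\vec0$ we may normalise to $\mu\cdot u=1$, while if $u=\vec0$ it is the only minimiser for every $\tau$. This is Theorem 17 of [1]. The next statement is Theorem 13 of [1].

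**Proposition 4.** *For a point $u$ of a closed convex set $G\subseteq\mathbb{R}^n$, the following are equivalent.*

(i) *$u$ is the only rescale-optimal point of $G$.*

(ii) *$u(j)$ lies in the closed interval between $0$ and $v(j)$, for all $v\in G$ and all $j$.*

(iii) *$|u(j)|\le|v(j)|$ for all $v\in G$ and all $j$.*

**Proof.** Assume (i). As $G$ is closed and non-empty, every $\tau\in\mathbb{R}^n_+$ has a minimiser, which must be $u$. By Lemma 1, $\sum_j\tau(j)^2u(j)(v(j)-u(j))\ge0$ for all $v\in G$ and all $\tau$. Taking a single $\tau(j)$ large shows that $u(j)(v(j)-u(j))\ge0$, which is (ii). Clearly (ii) implies (iii). Under (iii), $u$ is a minimiser for every $\tau$, and the uniqueness in Lemma 1 gives (i). □

## 4. Rescaling of features and preference inputs

Let $\Lambda=\{\lambda_1,\dots,\lambda_m\}\subseteq\mathbb{R}^n$ be the preference inputs, each the difference between a preferred and a less preferred feature vector. Assume that $\Lambda$ is *consistent*, meaning that

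$$\Lambda^{\ge}=\{w\in\mathbb{R}^n:\lambda_i\cdot w\ge1\text{ for all }i\}$$

is non-empty. The maximum margin vector $\omega^\star_\Lambda$ is the point of $\Lambda^\ge$ with least norm. Rescaling the inputs gives $\Lambda_{\mathbf t}=\{\mathbf t_i\lambda_i:1\le i\le m\}$, and rescaling the features gives $\Lambda\odot\tau=\{\lambda_i\odot\tau:1\le i\le m\}$. With $\mathbf t$ ranging over $(0,1]^m$ and $\tau$ over $\mathbb{R}^n_+$, put

$$\mathrm{SF}(\Lambda)=\{\omega^\star_{\Lambda\odot\tau}\odot\tau\},\qquad \mathrm{SIF}(\Lambda)=\bigcup_{\mathbf t}\mathrm{SF}(\Lambda_{\mathbf t}),\qquad \mathrm{SI}(\Lambda)=\{\omega^\star_{\Lambda_{\mathbf t}}\}.$$

Each set defines a scaling-invariant relation, in which $\alpha$ is preferred to $\beta$ when $w\cdot\alpha\ge w\cdot\beta$ for all $w$ in the set.

The three parts of the next result are Theorems 23, 25 and 7 of [1], with $n$ in place of the bound $n+1$ given there. The passage from (i) to (ii), including the choice of $\mathbf t$, follows [1].

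**Theorem 5.** *Let $\Lambda$ be finite and consistent, let $u\in\mathbb{R}^n$, and put $\Theta_u=\{\lambda\in\Lambda:\lambda\cdot u=1\}$.*

(i) *$u\in\mathrm{SF}(\Lambda)$ if and only if $u\in\Lambda^\ge$ and some $\mu\in co(\Theta_u)$ agrees on signs with $u$. Such a $\mu$ is a non-negative combination of at most $n$ elements of $\Theta_u$.*

(ii) *$u\in\mathrm{SIF}(\Lambda)$ if and only if $u\in\Lambda^\ge$ and some $\mu\in co(\Lambda)$ agrees on signs with $u$.*

(iii) *$\mathrm{SI}(\Lambda)=\Lambda^\ge\cap co(\Lambda)$.*

**Proof.** (i): Let $\tau^{-1}$ be the componentwise inverse of $\tau$. The map $x\mapsto x\odot\tau$ is a bijection from $(\Lambda\odot\tau)^\ge$ to $\Lambda^\ge$, so $\omega^\star_{\Lambda\odot\tau}\odot\tau$ is the minimiser of $\|\tau^{-1}\odot w\|$ over $\Lambda^\ge$. Hence $\mathrm{SF}(\Lambda)$ is the set of rescale-optimal points of $\Lambda^\ge$, and Theorem 3 applies.

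For the bound we use Carathéodory's argument. Represent $\mu$ with as few positive coefficients as possible. If the vectors used were linearly dependent, subtracting a suitable multiple of the dependence would make one coefficient zero and leave the rest non-negative. So they are independent, and there are at most $n$ of them.

(ii): For every $\mathbf t\in(0,1]^m$ we have $\Lambda_{\mathbf t}^\ge\subseteq\Lambda^\ge$ and $co(\Lambda_{\mathbf t})=co(\Lambda)$. Necessity therefore follows from (i) applied to $\Lambda_{\mathbf t}$. For sufficiency, take $\mathbf t_i=1/(\lambda_i\cdot u)\in(0,1]$. Every constraint of $\Lambda^\ge_{\mathbf t}$ is then active at $u$, so (i) gives $u\in\mathrm{SF}(\Lambda_{\mathbf t})$.

(iii): If $u\in\Lambda^\ge\cap co(\Lambda)$, take the same $\mathbf t$. Every $w\in\Lambda_{\mathbf t}^\ge$ satisfies $\lambda_i\cdot(w-u)\ge0$ for all $i$, and so $u\cdot(w-u)\ge0$. Lemma 1, with $\tau=(1,\dots,1)$, gives $u=\omega^\star_{\Lambda_{\mathbf t}}$.

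Conversely, let $u=\omega^\star_{\Lambda_{\mathbf t}}$ for some $\mathbf t\in(0,1]^m$, so that $u\in\Lambda^\ge$. If $u\notin co(\Lambda)$, then Lemma 2 gives $d$ with $u+d\in\Lambda^\ge_{\mathbf t}$ and $u\cdot d<0$, contradicting Lemma 1. □

## 5. Summary and discussion

Whether a point of a polyhedron is rescale-optimal is decided by its membership of one cone, whose generators can be read off from the data. In [1], Theorem 18 rests on nine auxiliary results (Proposition 16, Theorem 17, and Lemmas 19, 42 and 45–49), and cites the Minkowski–Weyl and strict separation theorems. Theorem 21 there needs two further lemmas and the bipolar theorem for cones. Here both come from one cycle of implications and two short lemmas, with nothing left to citation and no use of compactness or closedness. The saving comes from putting the sign conditions among the generators of $K$. A zero coordinate contributes the zero vector, so it needs no separate treatment, and strict positivity of $\tau$ is supplied by the $1$ in $1+s_j$.

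One could also deduce (ii) ⇒ (i) of Theorem 3 from the weighted sum theorem of [5,6], applied to the objectives $w\mapsto u(j)w(j)$. That citation would contain the difficulty. Written out, the textbook route establishes linear programming duality, applies it to an auxiliary program and its dual, and still needs Lemma 1 and a translation between the two notions of dominance. The cone $K$ goes directly from Farkas' lemma to the rescaling, and gives (iii) and (iv) along the way.

Finally, the work in Lemma 2 is inherent in the problem, because (ii) ⇒ (i) of Theorem 3 gives that lemma back in a few lines. Suppose $b\notin co(\{g_1,\dots,g_k\})$. Put $g_0=-b$ and $L=\{x\in\mathbb{R}^{k+1}:\sum_{i=0}^kx(i)g_i=\vec0\}$. Choose a non-negative $z\in L$ with largest support, and let $u$ be the indicator vector of $\{i:z(i)=0\}$. The assumption on $b$ forces $u(0)=1$. No $u+x$ with $x\in L$ zm-pointwise dominates $u$, since otherwise $Mz-x$ would be non-negative with larger support for large $M$. So $u$ is rescale-optimal in $u+L$, and by Lemma 1 some $\tau^2\odot u$ is orthogonal to $L$. This vector therefore has the form $(g_i\cdot d)_{i=0}^k$, and that $d$ satisfies Lemma 2. Thus any proof of the main theorem is within a paragraph of a proof of Farkas' lemma.

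## Appendix

This appendix supplies the two remaining proofs. Neither uses any other result of the paper.

### Results in Section 2.2

**Lemma 1.** *Let $G\subseteq\mathbb{R}^n$ be convex, $u\in G$ and $\tau\in\mathbb{R}^n_+$. Then $u$ minimises $\|\tau\odot w\|$ over $w\in G$ if and only if $(\tau^2\odot u)\cdot(w-u)\ge0$ for all $w\in G$. In that case $u$ is the only minimiser.*

**Proof.** Let $w\in G$ with $w\ne u$, and put $d=w-u$. For $\varepsilon\in(0,1]$ we have $u+\varepsilon d\in G$, and

$$\|\tau\odot(u+\varepsilon d)\|^2-\|\tau\odot u\|^2=2\varepsilon\,(\tau^2\odot u)\cdot d+\varepsilon^2\|\tau\odot d\|^2.$$

If $(\tau^2\odot u)\cdot d<0$, this is negative for small $\varepsilon$, so $u$ is not a minimiser. Otherwise it is positive at $\varepsilon=1$, so $\|\tau\odot w\|>\|\tau\odot u\|$. □

**Lemma 2.** *Let $b,g_1,\dots,g_k\in\mathbb{R}^n$, with $b\notin co(\{g_1,\dots,g_k\})$. Then some $d\in\mathbb{R}^n$ satisfies $b\cdot d<0$ and $g_i\cdot d\ge0$ for all $i$.*

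**Proof.** We use induction on $k$. For $k=0$ take $d=-b$. For $k\ge1$, induction gives $p$ with $b\cdot p<0$ and $g_i\cdot p\ge0$ for $i<k$. If $g_k\cdot p\ge0$, take $d=p$. Otherwise scale $p$ so that $g_k\cdot p=-1$, and write $x'=x+(x\cdot p)g_k$ for $x\in\mathbb{R}^n$. Note that $g_k'=\vec0$.

If $b'=\sum_{i<k}r_ig_i'$ with all $r_i\ge0$, then

$$b=\sum_{i<k}r_ig_i+\Big(\sum_{i<k}r_i\,(g_i\cdot p)-b\cdot p\Big)g_k.$$

The coefficient of $g_k$ is positive, contrary to the hypothesis on $b$. So induction applies to $b',g_1',\dots,g_{k-1}'$, and gives $q$ with $b'\cdot q<0$ and $g_i'\cdot q\ge0$ for $i<k$, and trivially also for $i=k$. The vector $d=q+(g_k\cdot q)p$ satisfies $x\cdot d=x'\cdot q$ for every $x$, so it has the required properties. □
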